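\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\db}{\bar\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A converse to the subadditivity of the inverse Legendre--Fenchel transform:
the marginal problem for smoothed or regular convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

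\begin{document}
\maketitle

\begin{abstract}
Let probability laws be given on finitely many arbitrary, possibly overlapping, subspaces of $\R^m$. If they are the projections of one law, then their cumulants are consistent, their exponentially tilted covariances have positive semidefinite completions, and the inverse Legendre--Fenchel transforms of their Cram\'er--Chernoff functions are subadditive. A converse is proved. For bounded laws, these conditions hold if and only if, for every $v>0$ and all large $N$, the $N$-fold convolution powers, smoothed by Gaussian noise of variance $vN$, are exactly the projections of one law. When the conditions fail, the least noise variance needed is found to first order in $N$. For regular laws (those with uniformly bounded tilted covariances and uniform power decay of the tilted characteristic functions), no noise is needed: the convolution powers have a regular joint law for all large $N$ if and only if the conditions hold with a uniform margin. Applications to sums of dependent random variables and to Bell experiments are given.
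\end{abstract}

\tableofcontents

\section{The inverse Legendre--Fenchel transform and the existence of a joint law}

Fix nonzero linear subspaces $E_1,\dots,E_n$ which together span $\R^m$. Let $V:=E_1\cup\dots\cup E_n$, and let $P_E$ denote the orthogonal projection onto a subspace $E$. For each $j$, let $X_j$ be a random vector in $E_j$ with law $\mu_j$. Call $\mu_1,\dots,\mu_n$ \emph{compatible} if there is a random vector $Y$ in $\R^m$ such that $P_{E_j}Y$ has law $\mu_j$ for all $j$. The law of $Y$ is then called a \emph{joint law}. Prescribing the law of a linear image of $Y$ amounts to prescribing the law of a projection. So this setting includes overlapping multivariate marginals, as well as the problem of the possible laws of a sum whose summands have given laws.

Consider the Cram\'er--Chernoff functions $L_j(t):=\ln\E e^{\ip t{X_j}}$, $t\in E_j$. It is assumed throughout that
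\begin{equation}\label{eq:B}
\text{each $L_j$ is finite on $E_j$ and has a bounded Hessian $L_j''$.}
\end{equation}
The Hessian $L_j''(t)$ is the covariance of the tilted law $e^{\ip tx-L_j(t)}\mu_j(dx)$. Thus \eqref{eq:B} holds for all bounded $X_j$, whether discrete, singular or degenerate. Hessians are regarded as quadratic forms, and $\Gamma\ge a$ means that $\Gamma(x)\ge a|x|^2$ for all $x$.

For any real $v$, of either sign, put $L_j^v(t):=L_j(t)+v|t|^2/2$. Three conditions will be considered. The first is linear.
\begin{itemize}
\item[(M)] For each $k\ge1$, the terms of degree $k$ in the Taylor series of $L_1,\dots,L_n$ at $0$ are the restrictions to $E_1,\dots,E_n$ of one polynomial on $\R^m$.
\end{itemize}
For coordinate subspaces, (M) just says that the given marginals agree on their overlaps. In general, (M) and analyticity imply that the $L_j$ agree on the intersections of the $E_j$. They then define one function $L$ on $V$, and the $L_j^v$ define $L^v$. For $\theta\in V$ and $u>0$, let
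\[
Q^v_\theta(u):=\inf_{\tau>0}\frac{u+L^v(\tau\theta)}\tau .
\]
As shown in \cite{pin}, this is the (largest) generalized inverse of the Legendre--Fenchel transform of $\tau\mapsto L^v(\tau\theta)$. The other two conditions are as follows.
\begin{itemize}
\item[(C$_v$)] For each $t\in V$ there is a positive semidefinite quadratic form on $\R^m$ whose restriction to $E_j$ is $(L_j^v)''(t)$ for every $j$ with $t\in E_j$.
\item[(H$_v$)] If $\theta_j\in E_j$ for all $j$ and $\theta:=\theta_1+\dots+\theta_n\in V$, then
\[
Q^v_\theta(u)\le Q^v_{\theta_1}(u)+\dots+Q^v_{\theta_n}(u)\quad\text{for all }u>0 .
\]
\end{itemize}
Call $v$ \emph{admissible} if (M), (C$_v$) and (H$_v$) hold, and let
\[
v_*:=\inf\{v\in\R\colon v\text{ is admissible}\},\qquad\inf\emptyset:=\infty .
\]

Condition (H$_0$) is the inequality of Rio \cite{rio} and Pinelis \cite{pin} for sums of arbitrarily dependent random variables (r.v.'s). It uses nothing about a joint law except H\"older's inequality. Our main result says that, for long sums observed with arbitrarily small relative noise, (H$_0$) and (C$_0$) are the only inequality constraints.

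Let $\gamma_j^{v}$ be the centered normal law on $E_j$ whose covariance is $v$ times the identity, and define
\[
v_N:=\inf\big\{v\ge0\colon\ \mu_1^{*N}*\gamma_1^{Nv},\dots,\mu_n^{*N}*\gamma_n^{Nv}\text{ are compatible}\big\}.
\]

\begin{theorem}\label{th:1}
Assume \eqref{eq:B}. Then
\[
\lim_{N\to\infty}v_N=\inf_{N\ge1}v_N=\max(v_*,0).
\]
Moreover, the following statements are equivalent:
\begin{enumerate}[(i)]
\item conditions {\rm(M)}, {\rm(C$_0$)} and {\rm(H$_0$)} hold;
\item for each $v>0$, the laws $\mu_j^{*N}*\gamma_j^{Nv}$ are compatible for all large $N$;
\item for each $v>0$, these laws are compatible for some $N$.
\end{enumerate}
\end{theorem}

Compatibility here is exact: the joint law reproduces the given laws in their entirety, including all large deviations.

The noise can be dispensed with if the laws have some smoothness of their own. Call the law of a random vector $X$ in a Euclidean space \emph{regular} if $t\mapsto\ln\E e^{\ip tX}$ is finite with a bounded Hessian and, for some $\kappa>0$,
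\begin{equation}\label{eq:R}
\big|\E e^{\ip{t+is}X}\big|\le(1+|s|^2)^{-\kappa}\,\E e^{\ip tX}\quad\text{for all }s,t .
\end{equation}
Here and below, $\ip\cdot\cdot$ is extended bilinearly to complex vectors.

It is enough to have \eqref{eq:R} with a factor $C|s|^{-\kappa}$ in place of $(1+|s|^2)^{-\kappa}$. Indeed, any characteristic function $f$ satisfies $1-|f(2s)|^2\le4(1-|f(s)|^2)$. So, if $|f(s)|\le1/2$ for $|s|\ge T$, then $1-|f(s)|^2\ge3|s|^2/(16T^2)$ for $|s|\le T$, and \eqref{eq:R} follows with a smaller $\kappa$. The laws $\mu_j*\gamma_j^v$ with $v>0$ are regular. So is any law with a density $e^{-U}$, where $0<a\le U''\le b<\infty$, by the Brascamp--Lieb variance inequality and integration by parts.

\begin{theorem}\label{th:2}
If $\mu_1,\dots,\mu_n$ are regular, then the following statements are equivalent:
\begin{enumerate}[(i)]
\item $v_*<0$;
\item $\mu_1^{*N},\dots,\mu_n^{*N}$ have a regular joint law for all large $N$;
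\item $\mu_1^{*N},\dots,\mu_n^{*N}$ have a regular joint law for some $N$.
\end{enumerate}
\end{theorem}

If $v_*>0$, Theorem~\ref{th:1} shows that the $\mu_j^{*N}$ have no joint law of any kind, for any $N$. The theorems do not decide noise-free compatibility when $v_*=0$, or when $v_*<0$ and the laws are not regular. No explicit bound on $N$ is claimed.

Let us first relate (H$_v$) to convexity. This is where the additivity theorem of \cite{pin} enters.

\begin{lemma}\label{lem:H}
\begin{enumerate}[(a)]
\item Suppose that {\rm(M)} and {\rm(C$_v$)} hold. Then {\rm(H$_v$)} holds if and only if $L^v$ extends to a finite convex function on $\R^m$.
\item If the $L_j^v$ have a common convex extension of class $C^\infty$, then $v$ is admissible.
\item The set of admissible $v$ is either empty or equal to $[v_*,\infty)$ with $v_*\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
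(a) Let $\ell_\theta(\tau):=L^v(\tau\theta)$. If $L^v$ has a convex extension, then $\ell_\theta(\tau)\le\sum_j\alpha_j\ell_{\theta_j}(\tau/\alpha_j)$ for all positive $\alpha_j$ with sum $1$. That is, $\ell_\theta$ is bounded by the H\"older convolution of the $\ell_{\theta_j}$. By \cite{pin}, the inverse Legendre--Fenchel transform of this convolution is $\sum_jQ^v_{\theta_j}$, and (H$_v$) follows.

Conversely, assume (H$_v$). By (C$_v$), each $L_j^v$ is convex. For $\theta\in V$, let $u_0:=\ell_\theta'(1)-\ell_\theta(1)\ge0$. If $u>u_0$, then $u+\ell_\theta(\tau)\ge\tau\ell'_\theta(1)$ for all $\tau>0$, so that $Q_\theta^v(u)\ge\ell_\theta'(1)$. Hence $L^v(\theta)\le\sup_{u>0}[Q^v_\theta(u)-u]$. Also, $Q^v_{\alpha_jt_j}(u)\le\alpha_j[u+L^v(t_j)]$. Therefore
\begin{equation}\label{eq:jensen}
L^v\Big(\sum_j\alpha_jt_j\Big)\le\sum_j\alpha_jL^v(t_j)\quad\text{if }t_j\in E_j,\ \ \alpha_j>0,\ \ \sum_j\alpha_j=1,\ \ \sum_j\alpha_jt_j\in V .
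\end{equation}
Zero weights may be allowed by continuity, on taking the corresponding $t_j$ to be $0$. Grouping points that lie in the same $E_j$, one obtains Jensen's inequality for every convex combination of points of $V$ that lies in $V$. So the convex envelope of $L^v$ agrees with $L^v$ on $V$. It is nowhere $+\infty$, because $V$ spans $\R^m$, and hence it is finite everywhere.

(b) The Taylor series and the Hessians of the extension give (M) and (C$_v$). Now use (a).

(c) Conditions (C$_v$) and \eqref{eq:jensen} persist when $v$ increases, and (C$_v$) bounds $v$ from below. Both conditions are closed in $v$. For (C$_v$), this is because a positive semidefinite form on a sum of subspaces is bounded in terms of its restrictions to them.
\end{proof}

The theorems rest on two extension results, one complex and one real, which are proved in Appendix~\ref{app}. Let $E_j^\CC:=E_j+iE_j$. Call entire functions $f_j$ on $E_j^\CC$ \emph{formally consistent} if their Taylor series at $0$ are the restrictions of one formal power series on $\CC^m$. Under (M), the moment generating functions of the $X_j$ are formally consistent, and so are their $N$th powers.

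\begin{proposition}\label{prop:hol}
Let $a,b>0$. Suppose that $\varphi\colon\CC^m\to\R$ has a $b$-Lipschitz gradient and that $\varphi(\zeta)-a|\zeta|^2$ is plurisubharmonic. Let $f_1,\dots,f_n$ be formally consistent, with $|f_j|\le e^\varphi$ on $E_j^\CC$. Then there is an entire function $G$ on $\CC^m$ such that $G=f_j$ on $E_j^\CC$ for all $j$ and $|G|\le Ce^\varphi$, where $C$ depends only on $a,b,E_1,\dots,E_n$.
\end{proposition}

\begin{proposition}\label{prop:cvx}
If \eqref{eq:B} holds and $v_*<0$, then $L$ extends to a function $\La\in C^3(\R^m)$ with bounded third derivatives such that $2a\le\La''\le b$ for some $a,b\in(0,\infty)$.
\end{proposition}

The function $\La$ need not be the Cram\'er--Chernoff function of any law. Still, Daniels's saddlepoint formula \cite{daniels} makes sense for it and gives a positive function whose projections are nearly the required ones. The remaining error has to be removed exactly, without losing positivity even in the far tails. This is possible because convexity of $\La$ is plurisubharmonicity of $\La(\Re\zeta)$, so that Proposition~\ref{prop:hol} applies to the Laplace transforms of the errors.

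\begin{proof}[Proof of Theorem~\ref{th:2}]
Clearly, (ii) implies (iii). Assume (iii), and let $Y$ have the joint law. Then $\La(t):=N^{-1}\ln\E e^{\ip tY}$ is an analytic extension of all the $L_j$. Letting $s\to0$ in \eqref{eq:R} for $Y$ gives $\La''\ge2\kappa/N$. By Lemma~\ref{lem:H}(b), $v_*\le-2\kappa/N$, which gives (i).

Now assume (i), and take $\La,a,b$ from Proposition~\ref{prop:cvx}. The positive constants $c,C$ below do not depend on $N$, and $^*$ denotes the Legendre--Fenchel transform on $\R^m$.

\emph{An approximate joint density.} Let
\[
\La_N(t):=N\La(t/\sqrt N),\qquad K_N(t):=\La_N(t)-a|t|^2/2,\qquad J_N:=K_N^* .
\]
Then $a\le K_N''\le b$ and $1/b\le J_N''\le1/a$, and the third derivatives of $K_N$ and $J_N$ are $O(N^{-1/2})$ uniformly on $\R^m$. Put
\[
p_N^\circ:=(2\pi)^{-m/2}(\det J_N'')^{1/2}e^{-J_N},
\]
and let $p_N$ be the convolution of $p_N^\circ$ with the centered normal density of covariance $aI$.

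For $y=\nabla K_N(t)+x$, Taylor's formula gives
\[
J_N(y)-\ip ty+K_N(t)=\tfrac12\ip{K_N''(t)^{-1}x}x+O(|x|^3/\sqrt N),
\]
and the left-hand side is at least $|x|^2/(2b)$. So the $L^1$ distance between $e^{\ip ty-K_N(t)}p_N^\circ(y)$ and the normal density with mean $\nabla K_N(t)$ and covariance $K_N''(t)$ tends to $0$, uniformly in $t\in\R^m$.

Let $g_{N,t}$ be the normal density with mean $\nabla\La_N(t)$ and covariance $\La_N''(t)$, let $\hat g_{N,t}$ be its characteristic function, and let $M_N(\zeta):=\int e^{\ip\zeta y}p_N(y)\,dy$. Since tilting commutes with convolution, one has, uniformly in $t,s,y\in\R^m$,
\begin{align}
e^{\ip ty-\La_N(t)}p_N(y)&=g_{N,t}(y)+o(1),\label{eq:dens}\\
e^{-\La_N(t)}M_N(t+is)&=\hat g_{N,t}(s)+o(1)\,e^{-a|s|^2/2}.\label{eq:four}
\end{align}
Given $y$, choose $t$ in \eqref{eq:dens} so that $\nabla\La_N(t)=y$. It follows that, for large $N$,
\begin{equation}\label{eq:two}
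c\,e^{-\La_N^*}\le p_N\le Ce^{-\La_N^*}\quad\text{on }\R^m .
\end{equation}

\emph{The error.} Let $M_{j,N}(\zeta):=\big(\E e^{\ip\zeta{X_j}/\sqrt N}\big)^N$. For $t\in E_j$, the function $s\mapsto e^{-\La_N(t)}M_{j,N}(t+is)$ on $E_j$ is the characteristic function of $N^{-1/2}$ times a sum of $N$ independent vectors, each with the law $\mu_j$ tilted by $t/\sqrt N$. The corresponding mean and covariance are those of the projection of $g_{N,t}$ onto $E_j$.

By \eqref{eq:B}, the centered tilted laws are uniformly sub-Gaussian, and so their third absolute moments are uniformly bounded. Hence this characteristic function equals $\hat g_{N,t}(s)+o(1)$, uniformly in $t\in E_j$ and in bounded $s\in E_j$. By \eqref{eq:R}, its modulus is at most $(1+|s|^2/N)^{-\kappa N}$. This bound is nonincreasing in $N$, and so it is at most $C(1+|s|^2)^{-m-1}$ once $N\ge(m+1)/\kappa$. In view of \eqref{eq:four}, there are positive numbers $\ep_N\to0$ such that
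\[
|M_{j,N}(t+is)-M_N(t+is)|\le\ep_N\,e^{\La_N(t)}(1+|s|^2)^{-m}\quad\text{for all $j$ and all }t,s\in E_j .
\]

\emph{The exact correction.} For a large fixed $R$, the weights
\[
\varphi_N(t+is):=\La_N(t)-m\ln(R^2+|s|^2)
\]
satisfy the assumptions of Proposition~\ref{prop:hol} with constants independent of $N$, because the Hessian of the last term is $O(R^{-2})$. By (M), the functions $M_{j,N}-M_N$ on $E_j^\CC$ are formally consistent. So they have a common entire extension $G_N$ with
\begin{equation}\label{eq:G}
|G_N(t+is)|\le C\ep_N\,e^{\La_N(t)}(1+|s|^2)^{-m}\quad\text{for all }t,s\in\R^m .
\end{equation}
Averaging $G_N(\zeta)$ with $\overline{G_N(\bar\zeta)}$, we may assume that these two functions coincide. Then
\[
\rho_N(y):=(2\pi)^{-m}\int_{\R^m}G_N(t+is)\,e^{-\ip{t+is}y}\,ds
\]
is real. By Cauchy's theorem and \eqref{eq:G}, it does not depend on $t$. Optimizing in $t$, one gets
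\[
|\rho_N(y)|\le C\ep_N\inf_te^{\La_N(t)-\ip ty}=C\ep_N\,e^{-\La_N^*(y)} .
\]
Thus, for large $N$, the function $\pi_N:=p_N+\rho_N$ also satisfies bounds of the form \eqref{eq:two}. In particular, it is positive. By Fourier inversion, its Laplace transform is $M_N+G_N$, which equals $M_{j,N}$ on $E_j^\CC$ and hence equals $1$ at $0$. So $\pi_N$ is the density of a random vector $Y$, and $P_{E_j}(\sqrt N\,Y)$ has law $\mu_j^{*N}$ for each $j$.

It remains to check regularity. By the two-sided bounds on $\pi_N$, the ratio $\E e^{\ip tY}/e^{\La_N(t)}$ lies in $[c,C]$, and the tilted density of $Y$ is at most $C\exp\{-|y-\nabla\La_N(t)|^2/(2b)\}$. So the tilted covariances are bounded. By \eqref{eq:four} and \eqref{eq:G}, the tilted characteristic functions are bounded by $C(1+|s|^2)^{-m}$. As noted after \eqref{eq:R}, this makes the law of $\sqrt N\,Y$ regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
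Suppose that $Y$ has the projections $\mu_j^{*N}*\gamma_j^{Nv}$. Since the $E_j$ span $\R^m$, H\"older's inequality shows that $N^{-1}\ln\E e^{\ip tY}$ is finite for all $t$. This function is an analytic convex extension of the $L_j^v$, and so $v$ is admissible. Hence $v_N\ge\max(v_*,0)$ for every $N$.

Next, let $v>\max(v_*,0)$. The laws $\mu_j*\gamma_j^v$ are regular, and their own threshold of admissibility is $v_*-v<0$. By Theorem~\ref{th:2}, their $N$th convolution powers are compatible for all large $N$. This proves the formula for $\lim v_N$. It also shows that each of (ii) and (iii) is equivalent to $v_*\le0$, which is (i) by Lemma~\ref{lem:H}(c).
\end{proof}

\section{Applications to dependent sums and to Bell experiments}

For a bounded r.v.\ $X$ and $u>0$, let $Q_X(u):=\inf_{\tau>0}(u+\ln\E e^{\tau X})/\tau$. This is the upper bound on the $(1-e^{-u})$-quantile of $X$ studied in \cite{pin}, also known as the entropic value-at-risk \cite{aj}. It is subadditive and positively homogeneous in $X$. For the problem of a single sum, the criterion of Theorem~\ref{th:1} reduces to this subadditivity alone.

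\begin{corollary}\label{cor:sum}
Let $X_1,\dots,X_n$ be bounded real r.v.'s, where $n\ge3$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item For all $j$ and all $u>0$,
\[
Q_{X_j}(u)\le\sum_{k\ne j}Q_{-X_k}(u)\quad\text{and}\quad Q_{-X_j}(u)\le\sum_{k\ne j}Q_{X_k}(u).
\]
\item For each $v>0$ and all large $N$, there are r.v.'s $S_1,\dots,S_n$ with $S_1+\dots+S_n=0$ such that each $S_j$ is distributed as the sum of $N$ independent copies of $X_j$ and an independent centered normal r.v.\ of variance $vN$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Take the hyperplane $\{y\in\R^n\colon\sum_jy_j=0\}$ as the ambient space. Let $b_j$ be the projection onto it of the $j$th standard basis vector. The $b_j$ have equal lengths, and every linear relation among them is a multiple of $\sum_jb_j=0$. Let $E_j:=\R b_j$ and $L_j(\tau b_j):=\ln\E e^{\tau X_j}$. Then (ii) is statement (ii) of Theorem~\ref{th:1}, and (i) is a part of (H$_0$). So it suffices to deduce (M), (C$_0$) and (H$_0$) from (i).

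Let $\sigma_j$ be the standard deviation of $X_j$. As $u\downarrow0$, one has $Q_{\pm X_j}(u)=\pm\E X_j+\sigma_j\sqrt{2u}+o(\sqrt u)$. So (i) gives $\sum_j\E X_j=0$ and $\sigma_j\le\sum_{k\ne j}\sigma_k$ for all $j$.

The relation for the means is (M) in degree $1$. In degree $d\ge2$, condition (M) is automatic: for distinct $j,k,l$, the polynomial $(y_j-y_k)^{d-1}(y_j-y_l)$ equals $1$ at $b_j$ and $0$ at the other $b_i$.

The inequalities for the $\sigma_j$ provide vectors $a_j\in\R^2$ with $|a_j|=\sigma_j$ and $\sum_ja_j=0$. If $A$ is the linear map with $Ab_j=a_j$, then the form $|Ay|^2$ gives (C$_0$) at $t=0$. Any other $t\in V$ lies in just one $E_j$, so that there is nothing to check.

Finally, if $cb_j=\sum_kc_kb_k$, then $c_k=c_j-c$ for all $k\ne j$. By subadditivity and (i),
\[
Q_{cX_j}\le Q_{c_jX_j}+Q_{(c-c_j)X_j}\le\sum_kQ_{c_kX_k},
\]
which is (H$_0$).
\end{proof}

For general subspaces, (C$_0$) does not follow from (M) and (H$_0$). Take six distinct points on the circle $x^2+y^2=2$, $z=1$. Move them slightly, along the hyperboloid $x^2+y^2-z^2=1$, to generic points $b_1,\dots,b_6$. Put on the lines $\R b_j$ the normal laws with $L_j(\tau b_j)=\tau^2/2$. Then (M) holds. The points $\pm b_j$ are the vertices of the unit ball of a norm, and half the square of that norm extends $L$; so (H$_0$) holds, by the first paragraph of the proof of Lemma~\ref{lem:H}. But the only quadratic form equal to $1$ at all the $b_j$ is the indefinite form $x^2+y^2-z^2$.

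Noncommuting matrices supply many families to which Theorem~\ref{th:1} applies. Let $A_1,\dots,A_m$ be Hermitian $D\times D$ matrices and $A(t):=\sum_it_iA_i$. Suppose that, for each $j$, the matrices $A(t)$ with $t\in E_j$ commute, and let $\mu_j$ be their joint eigenvalue distribution. The function $\ln(D^{-1}\operatorname{tr}e^{A(t)})$ is an analytic convex extension of the $L_j$. So statement (ii) of Theorem~\ref{th:1} holds, whether or not the $\mu_j$ themselves are compatible.

In a Bell experiment, a law is given for each set of jointly measured observables, and a local hidden variable model is a joint law. Navascu\'es and Wunderlich \cite{nw} asked when the Gaussian limits of the sums over many independent copies have such a model. Their criterion is (C$_0$) at the single point $t=0$, and all quantum correlations satisfy it. Zhou et al.\ \cite{mbl} considered instead the set $\mathrm{MBL}_N$ of correlations for which the $N$-fold sums themselves have a local model. They asked whether, as $N\to\infty$, these sets capture all quantum correlations. With finitely many settings and outcomes, Theorem~\ref{th:1} gives the exact criterion for the version of this problem with arbitrarily small relative noise.

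The necessity part of the theorem also bears on the noise-free question. Hardy \cite{hardy} found quantum laws for the four pairs $(A_x,B_y)$, $x,y\in\{0,1\}$, of $\{0,1\}$-valued observables such that $A_0\le B_1$, $B_0\le A_1$ and $A_1+B_1\le1$ almost surely, while $A_0+B_0=2$ with positive probability. Apply (H$_0$) to the identity
\[
A_0+B_0=(A_0-B_1)+(B_0-A_1)+(A_1+B_1).
\]
Since $Q_X(u)\to\operatorname{ess\,sup}X$ as $u\to\infty$, this would give $2\le1$. So $v_*>0$, and some instance of \eqref{eq:jensen} with $v=0$ fails. It then fails for all nearby laws as well. Thus Hardy's quantum correlations lie outside the closure of $\bigcup_N\mathrm{MBL}_N$.

Let us compare Theorems~\ref{th:1} and~\ref{th:2} with other work on the marginal problem. Vorob'ev \cite{vor} showed that agreement on overlaps guarantees a joint law only for acyclic families of coordinate sets. Kellerer's duality criterion \cite{kel} applies to every family, but it requires testing all nonnegative sums of functions of the prescribed coordinates. For overlapping marginals, Gladkov, Kolesnikov and Zimin \cite{gkz} obtained a sufficient condition, namely that the marginals be consistent and have nearly constant densities with respect to a product measure. For the problem of a constant sum, explicit criteria are known for special classes, such as monotone densities and elliptical laws \cite{ww}. Wang \cite[Open Problem~4]{wang} asked under what conditions the triangle inequalities for law-invariant norms are sufficient. Corollary~\ref{cor:sum} is a result of that kind for smoothed convolution powers, with the functionals $Q_X(u)$ in place of norms.

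Closest in spirit are the theorems of Aubrun and Nechita \cite{an}, Mu, Pomatto, Strack and Tamuz \cite{mpst}, and Fritz \cite{fritz}. There, strict inequalities between moment generating functions, with endpoint conditions, yield the domination of one high convolution power by another. The idea that a necessary condition of this type becomes sufficient in large samples comes from those papers. They concern an order relation between two laws, whereas here any number of laws are subject to exact linear constraints.

\appendix
\section{Proofs of the extension results}\label{app}

An intersection of one or more of the $E_j$ will be called a \emph{flat}. List the distinct flats as $F_1,\dots,F_q$, in order of nondecreasing dimension. Then $F_1=\bigcap_jE_j$. If $l<i$, then $F_l\not\supseteq F_i$. If $E$ is any flat not containing $F_i$, then $E\cap F_i$ is one of $F_1,\dots,F_{i-1}$. We shall also use the elementary bound
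\begin{equation}\label{eq:dist}
\dist\Big(x,\bigcap_kW_k\Big)\le C\max_k\dist(x,W_k),
\end{equation}
which holds for any finite family of subspaces $W_k$, with $C$ depending on the family.

\subsection{Holomorphic extension}

The method is that of H\"ormander's $L^2$ estimates with singular weights. For extension from algebraic varieties with a polynomial loss, see \cite[Section~7.6]{hor}; for extension from smooth hypersurfaces with weights like ours, see \cite{osv}. The following form of H\"ormander's theorem will be used (\cite[Section~4.4]{hor}, \cite[Chapter~VIII, Section~6]{dem}). If $\Psi-a|\zeta|^2$ is plurisubharmonic on $\CC^m$ and $\omega\in L^2(e^{-\Psi})$ is a $\db$-closed $(0,1)$-form, then $\db U=\omega$ has a solution with
\begin{equation}\label{eq:hor}
\int|U|^2e^{-\Psi}\le C_a\int|\omega|^2e^{-\Psi}.
\end{equation}
We need a uniformly local version of it. The change of weight in its proof is a device of Berndtsson and Charpentier \cite{bc}. Write $\|U\|_\Phi^2:=\sup_{\zeta_0}\int_{|\zeta-\zeta_0|<1}|U|^2e^{-2\Phi}$.

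\begin{lemma}\label{lem:dbar}
If $\Phi-a|\zeta|^2$ is plurisubharmonic and $\omega$ is a $\db$-closed $(0,1)$-form with $\|\omega\|_\Phi<\infty$, then $\db U=\omega$ has a solution with $\|U\|_\Phi\le C\|\omega\|_\Phi$, where $C$ depends only on $a$ and $m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dbar}]
Let $[\zeta]:=(1+|\zeta|^2)^{1/2}$ and $\Psi:=2\Phi+\eta[\zeta]$, where $0<\eta<1$. Then $\omega\in L^2(e^{-\Psi})$. Let $U_\eta$ be the solution of least norm in $L^2(e^{-\Psi})$, that is, the one orthogonal to the entire functions in that space.

For $T\ge1$, the function $\tau:=\ep T\tanh([\zeta-\zeta_0]/T)$ is bounded, and its first and second derivatives are $O(\ep)$, uniformly in $T$ and $\zeta_0$. So, for small $\ep$, the estimate \eqref{eq:hor} applies to the weight $\Psi-\tau$. The function $U_\eta e^{-\tau}$ is orthogonal to the entire functions in $L^2(e^{\tau-\Psi})$. It is therefore the least solution there for the right-hand side $(\omega-U_\eta\db\tau)e^{-\tau}$. Hence
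\[
\int|U_\eta|^2e^{-\Psi-\tau}\le2C_a\int\big(|\omega|^2+C\ep^2|U_\eta|^2\big)e^{-\Psi-\tau}.
\]
Fix $\ep$ so small that the last term can be absorbed, and let $T\to\infty$. This gives
\[
\int|U_\eta|^2e^{-2\Phi-\eta[\zeta]-\ep[\zeta-\zeta_0]}\le C\|\omega\|_\Phi^2\quad\text{for all }\zeta_0,\eta .
\]
Along some sequence $\eta\to0$, the $U_\eta$ converge weakly in $L^2(e^{-2\Phi})$ on every ball. The limit is the required solution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hol}]
In this proof all subspaces are complexified. We may assume that each $E_j$ is proper, since otherwise the corresponding $f_j$ is the extension. We may also assume that $\varphi$ is smooth: convolution with a fixed even mollifier preserves the hypotheses and changes $\varphi$ by $O(b)$.

Let $\lambda_w$ be the complex-linear functional whose real part is the differential of $\varphi$ at $w$. It is smooth and Lipschitz in $w$, and
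\begin{equation}\label{eq:lin}
|\varphi(w+z)-\varphi(w)-\Re\lambda_w(z)|\le b|z|^2/2 .
\end{equation}
A function \emph{vanishes to order $K$} on a set if all its derivatives of order less than $K$ vanish there. We say that $f-G$ vanishes to order $K$ on a flat $F$ if the function $f_j-G$ on $E_j$ does so for every $E_j\supseteq F$. Consider the following assertion.
\begin{quote}
$S(i,k)$: for every $K\ge1$ there is an entire $G$ with $|G|\le Ce^\varphi$ such that $f-G$ vanishes to order $K$ on $F_1,\dots,F_{i-1}$ and to order $k$ on $F_i$.
\end{quote}
Constants may depend on $i,k,K,a,b$ and the subspaces, but on nothing else. The assertion $S(1,0)$ is trivial, and $S(i+1,0)$ holds if $S(i,k)$ holds for all $k$. Since each $E_j$ is a flat, $S(q,1)$ implies the proposition. So it suffices to deduce $S(i,k+1)$ from $S(i,k)$.

\emph{The leading term along $F:=F_i$.} Given $K$, put $K':=i(K+m)+2$, and take $G$ from $S(i,k)$ with $K'+k$ in place of $K$. Write $\zeta=w+z$, where $w\in F$ and $z\in F^\perp$. For $E_j\supseteq F$,
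\[
(f_j-G)(w+z)=\Pi_j(w,z)+O(|z|^{k+1}),\qquad z\in E_j\cap F^\perp,
\]
where $\Pi_j$ is homogeneous of degree $k$ in $z$. Multiplication by $e^{-\lambda_w(z)}$ does not change this leading term. So, by \eqref{eq:lin} and Cauchy's estimates, the coefficients of $\Pi_j$ are bounded by $Ce^{\varphi(w)}$. They are entire in $w$ and vanish to order $K'$ on $F\cap F_l$ for each $l<i$.

Let $\mathcal R$ be the finite-dimensional space of the tuples obtained by restricting a homogeneous polynomial of degree $k$ on $F^\perp$ to the subspaces $E_j\cap F^\perp$ with $E_j\supseteq F$. By formal consistency, every Taylor coefficient at $0$ of the entire map $w\mapsto(\Pi_j(w,\cdot))_j$ lies in $\mathcal R$. Hence so do all its values. Applying a fixed linear right inverse of the restriction map, one obtains
\[
\Pi(w,z)=\sum_{|\alpha|=k}c_\alpha(w)z^\alpha
\]
which restricts to each $\Pi_j$. The $c_\alpha$ are entire on $F$, satisfy $|c_\alpha|\le Ce^\varphi$, and vanish to order $K'$ on each $F\cap F_l$, $l<i$.

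We shall construct an entire $H$ with $|H|\le Ce^\varphi$ such that $H-\Pi$ vanishes to order $k+1$ on $F$ and $H$ vanishes to order $K$ on each $F_l$, $l<i$. Then $G+H$ gives $S(i,k+1)$.

\emph{A $C^1$ extension.} Let $d_l:=\dist(\zeta,F_l)$ and $d:=\min(1,d_1,\dots,d_{i-1})$. Take a smooth function $\vartheta$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put
\[
\chi:=\vartheta(|z|^2)\prod_{l<i}\vartheta(|z|^2/d_l^2),\qquad H_0:=\chi\,\Pi(w,z)\,e^{\lambda_w(z)},
\]
with $H_0:=0$ on $\bigcup_{l<i}F_l$. On the support of $\chi$ one has $|z|\le d$, and hence $\dist(w,F\cap F_l)\le Cd_l$ by \eqref{eq:dist}. Apply the Schwarz lemma to $c_\alpha(w_0+x)e^{-\lambda_{w_0}(x)}$, where $w_0$ is the point of $F\cap F_l$ nearest to $w$. With \eqref{eq:lin}, it gives $|c_\alpha(w)|\le Ce^{\varphi(w)}d^{K'}$ on that support. Also, $|\nabla\chi|\le C|z|/d^2$ and $|\db[\lambda_w(z)]|\le C|z|$. It follows that $H_0$ is of class $C^1$ and
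\begin{equation}\label{eq:H0}
|H_0|\le Ce^\varphi d^{K'},\qquad|\db H_0|\le Ce^\varphi|z|^{k+1}d^{K'-2}\,\mathbf 1_{\{|z|\le1\}} .
\end{equation}

\emph{The holomorphic correction.} Let $r\ge1$ be the complex codimension of $F$, and put
\[
\psi:=(k+r)\,h(|z|)+(K+m)\sum_{l<i}h(d_l),\qquad h(x):=\tfrac12\ln\frac{x^2}{R^2+x^2}\le0 .
\]
The logarithm of the distance to a complex subspace is plurisubharmonic, and the remaining terms of $\psi$ have Hessians of size $O(R^{-2})$. So $\varphi+\psi-a|\zeta|^2/2$ is plurisubharmonic for a large fixed $R$. By \eqref{eq:H0},
\[
|\db H_0|^2e^{-2\varphi-2\psi}\le C|z|^{2-2r}\,\mathbf 1_{\{|z|\le1\}},
\]
and the right-hand side is integrable over $z\in\CC^r$. Lemma~\ref{lem:dbar} now gives $U$ with $\db U=\db H_0$ and $\|U\|_{\varphi+\psi}\le C$. Then $H:=H_0-U$ is entire, and $\|H\|_\varphi\le C$ because $\psi\le0$. The mean value inequality for $H(\zeta_0+x)e^{-\lambda_{\zeta_0}(x)}$ yields $|H|\le Ce^\varphi$.

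Near a point of $F\setminus\bigcup_{l<i}F_l$ one has $H_0-\Pi=O(|z|^{k+1})$. So $|H-\Pi|^2|z|^{-2(k+r)}$ is integrable there. The homogeneous parts of $H-\Pi$ in $z$ are orthogonal on spheres, and hence those of degree at most $k$ vanish. Such points are dense in $F$, and so $H-\Pi$ vanishes to order $k+1$ on $F$. In the same way, $|H|^2d_l^{-2(K+m)}$ is locally integrable by \eqref{eq:H0}, and so $H$ vanishes to order $K$ on $F_l$.
\end{proof}

\subsection{Convex extension}

The extension provided by Lemma~\ref{lem:H} may have creases along $V$. The first step in removing them is a Lipschitz choice of approximate subgradients.

\begin{lemma}\label{lem:sel}
Let $\ell$ be a finite convex function on the span of $V$ whose restriction $\ell_j$ to each $E_j$ is of class $C^2$ with a bounded Hessian. Then for each $\eta\in(0,1]$ there is a Lipschitz map $\nu$ from $V$ into its span such that
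\begin{equation}\label{eq:good}
\ell(t)\ge\ell(s)+\ip{\nu(s)}{t-s}-\eta|t-s|^2\quad\text{for all }s,t\in V .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
Use induction on $n$. For $n=1$, take the gradient.

Call a vector $\nu$ in the span of $V$ \emph{good at $s$} if \eqref{eq:good} holds, with $\nu(s)=\nu$, for all $t\in V$. The vectors good at $s$ form a convex set, which contains the subgradients of $\ell$ at $s$. Each of them satisfies $P_{E_j}\nu=\nabla\ell_j(s)$ whenever $s\in E_j$. In particular, at a point $w$ of $F:=\bigcap_jE_j$ there is exactly one good vector $\nu_0(w)$, and it is Lipschitz in $w$. With $\varrho(s):=\dist(s,F)$, we claim that
\begin{equation}\label{eq:diam}
|\nu-\nu_0(P_Fs)|\le C\varrho(s)\quad\text{whenever $\nu$ is good at $s$.}
\end{equation}
Let $w:=P_Fs$. Subtracting an affine function, assume that $\ell(w)=0$ and $\nu_0(w)=0$, so that $|\ell(t)|\le C|t-w|^2$ on $V$. Add the inequalities \eqref{eq:good} for $t=2s-w$ and for $t=w+e$, where $e\in E_j$ and $|e|=\varrho(s)$. The result is $\ip\nu e\le C\varrho(s)^2$, which proves \eqref{eq:diam}.

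Now fix $s_0\in V\setminus F$ and a small $\delta\in(0,\frac12)$. By \eqref{eq:dist}, $r_0:=\max_j\dist(s_0,E_j)\ge c\varrho(s_0)$. For some $r\in\{r_0,\delta r_0,\dots,\delta^nr_0\}$, none of the numbers $\dist(s_0,E_j)$ lies in $(\delta r,r)$. The set $J:=\{j\colon\dist(s_0,E_j)\le\delta r\}$ is nonempty and proper. Let $\nu_J$ be the map given by the induction hypothesis for the subfamily $(E_j)_{j\in J}$.

By \eqref{eq:dist}, there is $s_1\in\bigcap_{j\in J}E_j$ with $|s_1-s_0|\le C\delta r$. Let $\nu_1$ be a subgradient of $\ell$ at $s_1$, and put
\[
\nu^{s_0}(s):=\nu_J(s)+\nu_1-\nu_J(s_1)\quad\text{for }s\in V,\ |s-s_0|<\delta r .
\]
Any such $s$ lies in some $E_j$ with $j\in J$. The vector $\nu_1-\nu_J(s_1)$ is orthogonal to all $E_j$ with $j\in J$. So $\nu^{s_0}$ satisfies \eqref{eq:good} for $t\in\bigcup_{j\in J}E_j$. For any other $t\in V$ one has $|t-s|\ge r/2$ and
\[
\ell(t)\ge\ell(s_1)+\ip{\nu_1}{t-s_1}\ge\ell(s)+\ip{\nu^{s_0}(s)}{t-s}-C(\delta r)^2-C\delta r|t-s|,
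\]
where $C$ does not depend on $\delta$ or $s_0$. Fixing $\delta$ small enough, we conclude that $\nu^{s_0}(s)$ is good at $s$ whenever $s\in V$ and $|s-s_0|<c\varrho(s_0)$, for a fixed $c\in(0,\frac12)$. The maps $\nu^{s_0}$ have a common Lipschitz constant.

Take a Whitney partition of unity $(\chi_k)$ on $V\setminus F$, subordinate to such balls with centers $x_k$. It has bounded overlap, and $\chi_k$ is $C/\varrho(x_k)$-Lipschitz. Let
\[
\nu(s):=\nu_0(P_Fs)+\sum_k\chi_k(s)\big[\nu^{x_k}(s)-\nu_0(P_Fs)\big].
\]
This vector is good at $s$, by convexity. By \eqref{eq:diam}, the summands, extended by zero, are uniformly Lipschitz on $V$. Since the overlap is bounded, $\nu$ is Lipschitz.
\end{proof}

We also need the following case of a theorem of Azagra, Le Gruyer and Mudarra \cite[Theorem~2.4]{alm}. If $f\colon V\to\R$ and $\nu\colon V\to\R^m$ satisfy, for some $c>0$,
\begin{equation}\label{eq:alm}
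f(t)\ge f(s)+\ip{\nu(s)}{t-s}+c|\nu(t)-\nu(s)|^2\quad\text{for all }s,t\in V,
\end{equation}
then $f$ extends to a convex function on $\R^m$ with a Lipschitz gradient. The patching of a strongly convex function with its mollification, used below, is a standard device; see \cite{ghomi}.

\begin{proof}[Proof of Proposition~\ref{prop:cvx}]
\emph{Step 1: a strongly convex extension with a Lipschitz gradient.} Take $\ep\in(0,1]$ such that $-6\ep$ is admissible. By Lemma~\ref{lem:H}, the function $L(t)-3\ep|t|^2$ has a finite convex extension. Let $\nu$ be the map given for this extension by Lemma~\ref{lem:sel} with $\eta=\ep$. Then $f(t):=L(t)-\ep|t|^2$ and the Lipschitz map $\tilde\nu(s):=\nu(s)+4\ep s$ satisfy
\[
f(t)\ge f(s)+\ip{\tilde\nu(s)}{t-s}+\ep|t-s|^2 ,
\]
and hence \eqref{eq:alm}. So $L$ has an extension $g$ with a Lipschitz gradient and with $g''\ge2\ep$ almost everywhere.

\emph{Step 2: a smooth, not necessarily convex, extension near $V$.} Apply Proposition~\ref{prop:hol}, with $\varphi(\zeta):=g(\Re\zeta)$, to the moment generating functions of the $X_j$. Let $G$ be the resulting extension. For each $s\in V$, the function $\zeta\mapsto G(s+\zeta)e^{-g(s)-\ip{\nabla g(s)}\zeta}$ equals $1$ at $0$ and is bounded by $C$ on the unit ball of $\CC^m$. By Cauchy's estimates, there is $r_0>0$ such that $\La_0:=\ln\Re G$ is defined on the $r_0$-neighborhood of $V$ in $\R^m$ and has bounded second and third derivatives there. Clearly, $\La_0=L$ on $V$.

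\emph{Step 3: smoothing $g$ along one flat at a time.} Suppose that $g$ extends $L$, has a Lipschitz gradient, and satisfies $g''\ge a_0>0$ almost everywhere. Suppose also that, for some $r>0$, it is of class $C^3$ with bounded third derivatives on the $r$-neighborhood of $Z:=F_1\cup\dots\cup F_{i-1}$. We shall obtain a function with the same properties for $Z\cup F_i$, with other constants. Step 1 starts the induction.

Let $F:=F_i$, $J:=\{j\colon E_j\supseteq F\}$ and $W:=\sum_{j\in J}E_j$. Write $t=w+z$, where $w\in F$ and $z\in F^\perp$, and work in the tube $|z|<r_0$. Let $h:=g-\La_0$. Let $h_\delta$ be the convolution of $h$, in the variable $w$ only, with an even mollifier of width $\delta$ (so $h_\delta=h$ if $F=\{0\}$). Then $h_\delta$ vanishes on $E_j$ for $j\in J$, and
\begin{equation}\label{eq:moll}
|h_\delta-h|+|\nabla h_\delta-\nabla h|\le C\delta,\qquad\La_0''+h_\delta''\ge a_0-C\delta ,
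\end{equation}
where $C$ does not depend on $\delta\in(0,1)$. The map $\xi(w):=\nabla h_\delta(w)$ on $F$ takes values in $W^\perp$. Its derivatives of each positive order are bounded, with bounds depending on $\delta$.

By (C$_{-6\ep}$), for each $w\in F$ there is a quadratic form $\Gamma_w\ge\ep$ that agrees with $L_j''(w)$, and hence with $\La_0''(w)$, on $E_j$ for all $j\in J$. By \eqref{eq:B} and positivity, these forms are uniformly bounded on $W$. The form $A_w:=(\Gamma_w-\La_0''(w))\circ P_W$ vanishes on each $E_j$ with $j\in J$. Its bilinear form therefore vanishes on $F\times W$, so that $A_w(x)$ depends only on $P_{F^\perp}x$. Now average these forms with a smooth periodic partition of unity of small mesh on $F$. Since $\La_0''$ is Lipschitz, we may thus assume that $w\mapsto A_w$ is smooth, with bounded derivatives, has the same vanishing properties, and satisfies $\La_0''(w)+A_w\ge\ep/2$ on $W$.

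For a constant $T>0$, put
\[
p(w+z):=\ip{\xi(w)}z+\tfrac12A_w(z)+T|P_{W^\perp}z|^2 .
\]
This function vanishes on $E_j$ for $j\in J$, and its second and third derivatives are bounded in the tube. Its Hessian at $w\in F$ is the form
\[
x\mapsto A_w(x)+2\ip{\xi'(w)P_Fx}{P_{W^\perp}x}+2T|P_{W^\perp}x|^2 .
\]
So, for large $T$, one has $\La_0''+p''\ge\ep/4$ on $F$. Hence $\La_0''+p''\ge\ep/8$ in a thinner tube. Also, $p$ and $h_\delta$ have the same values and gradients on $F$, so that
\begin{equation}\label{eq:first}
|p-h_\delta|\le C_\delta|z|^2,\qquad|\nabla p-\nabla h_\delta|\le C_\delta|z| .
\end{equation}

Next, choose three smooth cutoff functions, with values in $[0,1]$ and bounded derivatives.
\begin{itemize}
\item Let $\beta(w)$ be $0$ within distance $r/4$ of $Z\cap F$ and $1$ at distances at least $r/2$ from it ($\beta\equiv1$ if $i=1$). By \eqref{eq:dist}, the support of $\beta$ in $F$ is at a distance at least $cr$ from $Z$ and from each $E_j$ with $j\notin J$.
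\item Let $\chi(z)$ be $1$ near $0$ and $0$ for $|z|\ge\frac12\min(cr,r/2,r_0)$.
\item For small $\delta_1$, let $\chi_1(z)$ be a fixed smooth function of $\ln|z|/\ln\delta_1$ which is $1$ for $|z|\le\delta_1^2$ and $0$ for $|z|\ge\delta_1$. Then $\chi_1\le\chi$ and $|z|\,|\nabla\chi_1|+|z|^2|\chi_1''|\le C/|\ln\delta_1|$.
\end{itemize}
Define
\begin{align*}
\tilde g&:=g+\beta\chi\,(h_\delta-h)+\beta\chi_1(p-h_\delta)\\
&\phantom{:}=(1-\beta\chi)\,g+\beta(\chi-\chi_1)(\La_0+h_\delta)+\beta\chi_1(\La_0+p).
\end{align*}
Then $\tilde g=g$ on $V$ and on the $cr/2$-neighborhood of $Z$.

The Hessian of $\tilde g$ is the indicated convex combination of three Hessians, plus terms that contain derivatives of the cutoffs. By \eqref{eq:moll} and \eqref{eq:first}, those terms are bounded by $C\delta+C_\delta/|\ln\delta_1|$. Choose first $\delta$ and then $\delta_1$ small. Then $\tilde g$ has a Lipschitz gradient, and $\tilde g''\ge\frac12\min(a_0,\ep/8)$ almost everywhere.

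In the tube $|z|<\delta_1^2$ one has $\tilde g=\La_0+p+(1-\beta)(h-p)$. The points of this tube where $\beta\ne1$ lie within $3r/4$ of $Z$. There $h-p$ is bounded together with its derivatives up to order three, by \eqref{eq:moll}, \eqref{eq:first} and the induction hypothesis. So $\tilde g$ is of class $C^3$, with bounded third derivatives, in this tube. This completes the induction step.

\emph{Step 4: smoothing away from $V$.} After all the flats have been treated, $g$ is of class $C^3$, with bounded third derivatives, on some $r$-neighborhood of $V$. Take a smooth function $\beta\colon\R^m\to[0,1]$ with bounded derivatives, equal to $1$ on $V$ and to $0$ outside the $r/2$-neighborhood of $V$. Let $g_\delta$ be the convolution of $g$ with an even mollifier of width $\delta$ on $\R^m$, and put $\La:=\beta g+(1-\beta)g_\delta$. Since $g_\delta-g$ and its gradient are $O(\delta)$, one has $\La''=\beta g''+(1-\beta)g_\delta''+O(\delta)$. For small $\delta$, the function $\La$ has all the required properties.
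\end{proof}

\end{document}
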